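\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\Ex{\mathbb E}
\newcommand\Ball{\mathbb B}
\newcommand\sA{\mathcal A}
\newcommand\sC{\mathcal C}
\newcommand\sE{\mathcal E}
\newcommand\sF{\mathcal F}
\newcommand\sG{\mathcal G}
\newcommand\sI{\mathcal I}
\newcommand\sT{\mathcal T}
\newcommand\sZ{\mathcal Z}
\newcommand\Lagr{\mathcal L}
\newcommand\pd{\partial}
\newcommand\eps{\varepsilon}
\newcommand\xin{x^{\mathrm{in}}}
\newcommand\xo{x^\circ}
\newcommand\oo{\omega^\circ}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}
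\DeclareMathOperator\sign{sign}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\dive{div}

\begin{document}

\title[Abs-Normal NLPs and MPCCs as Black Boxes]
{Polynomially Many Black-Box Queries Find\\ Approximate Second Order Points of
Abs-Normal NLPs and MPCCs\\ under Uniform LIKQ, but Not under IDKQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C30, 90C33, 90C56, 90C60}

\begin{abstract}
We ask whether the kinks of an abs-normal NLP or an MPCC must be known in order
to approximate its strongly stationary points. Suppose that the data are $C^3$,
the problem functions are Lipschitz, the objective is bounded below, a feasible
point is given, and the linear independence kink qualification (LIKQ) holds
uniformly at nearly feasible points. Let $B$ bound the dimensions and the
constants in these assumptions. We show that a noisy subgradient method, which
sees only values or gradients of the $\ell_1$ penalty function, stops after
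$B^{O(1)}\eps^{-21}$ queries and with high probability within $\eps$ of a
feasible point that satisfies strong stationarity and the second order necessary
condition up to $\eps$. Clarke regularity, weak convexity and strict
complementarity are not needed. If LIKQ is weakened to the
Mangasarian--Fromovitz type qualification IDKQ, every algorithm that uses values
and subgradients needs exponentially many queries in the worst case. Moreover,
one surplus kink at one point can trap the noisy subgradient method for
exponentially many steps.
\end{abstract}

\maketitle

\section{Introduction}

Many optimization problems are smooth except for finitely many absolute values,
maxima, minima or complementarity conditions. They can be posed as mathematical
programs with complementarity constraints (MPCCs) \cite{SS00} or in abs-normal
form \cite{Gr13,HS20},
\begin{equation}\label{eq:nlp}\tag{NLP}
  \min_{x,z}\ f(x,\abs z)\quad\text{s.t.}\quad
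  c_\sE(x,\abs z)=0,\quad c_\sI(x,\abs z)\ge0,\quad c_\sZ(x,\abs z)-z=0 .
\end{equation}
Here $x\in\R^n$, $z\in\R^s$, the modulus is taken componentwise, and all
functions are smooth. The matrix $\pd_2c_\sZ$ is strictly lower triangular, so
the last equation determines the \emph{switching variables} $z=z(x)$. The sets
$\set{}$\hspace{0pt}$\{z_i=0\}$ are the \emph{kinks}.

Hegerhorst-Schultchen, Kirches and Steinbach \cite{HKS21} proved that the two
formats have matching theories. The linear independence kink qualification
(LIKQ) corresponds to MPCC-LICQ, and the weaker interior direction kink
qualification (IDKQ) to MPCC-MFCQ. Kink stationarity is strong stationarity, and
the reduced Hessians agree. Their stated aim is a better understanding of
algorithms for both classes. Both formats list the kinks explicitly, and the
methods designed to reach strongly stationary points work with this list. It is
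natural to ask whether the list is needed. We show that, as far as polynomial
complexity is concerned, the answer depends on which of the two qualifications
holds.

\subsection*{Literature}

Optimality conditions under LIKQ are derived in \cite{GW16,HS20}, and LIKQ is
generic \cite{BBSW24}. Active signature and active set methods
\cite{GW19,FT02,GR08} use the kinks or complementarity pairs to leave points
that are only weakly stationary. A recent complexity bound for a smoothing method
for MPCCs concerns C-stationarity \cite{WTMP25}, which still permits descent
directions.

In the black-box model, Goldstein stationary points of Lipschitz functions can be
found in polynomial time \cite{ZLJSJ20}. This notion takes convex combinations of
nearby gradients. Even under LIKQ it accepts points with descent directions, such
as the Clarke stationary points studied in \cite{GO12}. Second order notions of
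Goldstein type are treated in \cite{GS26,LPYZZ26}. Stronger guarantees are
impossible for general Lipschitz functions: exponentially many queries are needed
to get near an approximately stationary point \cite{KS22}, or to find a point
without substantial local decrease \cite{KPS24}. Polynomial bounds for escaping
nonsmooth saddle points are known for weakly convex functions \cite{DDD22}.
Asymptotic avoidance results for subgradient methods are given in
\cite{DDJ21,BHS24}. They yield convergence to local minimizers under Clarke
regularity or weak convexity, and this conclusion can fail without such
assumptions \cite{Li26}. Abs-normal functions are in general neither Clarke
regular nor weakly convex.

Our tools come from the analysis of Langevin dynamics. Zhang, Liang and Charikar
\cite{ZLC17} used test vector fields to bound the time needed to reach second
order points of smooth functions. Balasubramanian et al.\ \cite{BCESZ22} bounded
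the Fisher information of averaged iterates.

\subsection*{Contributions}

Let $B$ bound the dimensions, the Lipschitz constants, the first three
derivatives of the data, the initial optimality gap and the conditioning of LIKQ
(Definition~\ref{def:regular}). We study a subgradient method with randomized
query points and added Gaussian noise. It never sees a switching variable.

For unconstrained problems we prove that after $B^{O(1)}\eps^{-21}$ queries, with
high probability, either the quantitative regularity conditions fail at the
output or the output has two properties (Theorem~\ref{th:main}). It lies within
$\eps$ of a point that satisfies the first and second order conditions of
\cite{HKS21} up to $\eps$. And the objective cannot be decreased by more than
$\eps r$ within distance $r$, for a radius $r\ge B^{-O(1)}\eps^4$. These
guarantees are of the two kinds that \cite{KS22,KPS24} exclude for general
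Lipschitz functions. If a feasible starting point is given and LIKQ holds
uniformly at nearly feasible points, the result extends to \eqref{eq:nlp} and to
MPCCs, and the nearby point is exactly feasible (Theorem~\ref{th:nlp}). To our
knowledge, these are the first black-box bounds of this kind that are polynomial
in the dimension and allow nested kinks of either sign.

Two lower bounds show the role of linear independence. Under IDKQ, with all
constants polynomial, every algorithm that uses values and subgradients needs
$\Omega(2^n)$ queries in the worst case (Theorem~\ref{th:idkq}). And there is a
function that violates LIKQ at a single point, by a single rank, on which the
method takes exponentially many steps (Theorem~\ref{th:trap}).

The exponents in our upper bound are large, and we have not tried to optimize
them. The point is that they are absolute constants.

\subsection*{Structure}

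Section~\ref{sec:anf} introduces quantitative forms of LIKQ and of the optimality
conditions, together with local coordinates. Section~\ref{sec:method} describes
the method. The upper bounds are proved in Section~\ref{sec:upper} and the lower
bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes.

\section{Abs-Normal NLPs}\label{sec:anf}

Throughout, $f$ and $c=(c_\sE,c_\sI,c_\sZ)$ are $C^3$ on $\R^{n+s}$. The symbol
$\norm\cdot$ denotes the Euclidean norm and the induced operator norms, and
$\Ball(x,r)$ is an open ball. We write $[z]^\pm=\max(\pm z,0)$ and
$\Sigma=\diag(\sigma)$ with $\sigma=\sign z(x)$. The matrix $P_\beta$ selects the
coordinates in $\beta$. We always have $B\ge2$. A quantity is \emph{polynomial}
if it is at most $B^C$ with an absolute constant $C$.

The upper bounds do not use triangularity. They only need a fixed continuous
solution $z(\cdot)$ of the switching equation. Thus they also apply when $z(x)$
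is defined implicitly, for instance by a lower level complementarity problem.

\subsection{Kink Qualifications}

At a feasible point, let $J_\sE$, $J_\sA$ and $J_\alpha$ be the Jacobians with
respect to $x$ of the equality constraints, the active inequality constraints and
the vanishing switching variables, computed with $\abs z$ replaced by $\Sigma z$.
\emph{LIKQ} requires that the rows of all three matrices together are linearly
independent. \emph{IDKQ} requires this for $J_\sE$ and $J_\alpha$ only, and asks
for a direction $d$ with $J_\sE d=0$, $J_\alpha d=0$ and $J_\sA d>0$; see
\cite{HKS21}. We need a quantitative form of LIKQ.

\begin{definition}[Regular Point]\label{def:regular}
A point $\xo\in\R^n$ with $z^\circ=z(\xo)$ is \emph{$B$-regular} if the following
hold.
\begin{enumerate}
\item[(R1)] The map $z(\cdot)$ is $B$-Lipschitz on $\Ball(\xo,1/B)$.
\item[(R2)] The derivatives of $f$ and $c$ of orders $1,2,3$ are bounded by $B$
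on $\Ball((\xo,\abs{z^\circ}),1/B)$.
\item[(R3)] With $\sA=\{i\in\sI: c_i(\xo,\abs{z^\circ})\le1/B\}$ and
$\beta=\{i:\abs{z^\circ_i}>1/B\}$, the matrix
\[
  J=\begin{bmatrix}
  \pd_1c_\sE&\pd_2c_\sE\,\Sigma P_\beta^T\\
  \pd_1c_\sA&\pd_2c_\sA\,\Sigma P_\beta^T\\
  \pd_1c_\sZ&(\pd_2c_\sZ\,\Sigma-I)P_\beta^T
  \end{bmatrix},
\]
evaluated at $(\xo,\abs{z^\circ})$, has a right inverse of norm at most $B$.
\end{enumerate}
\end{definition}

At a feasible point, and with threshold $0$ in place of $1/B$, the matrix $J$ is
the Jacobian $J_{\mathrm{mpcc}}$ of \cite{HKS21} up to the order and signs of its
columns. Its full row rank is MPCC-LICQ for the counterpart MPCC, which is
equivalent to LIKQ by \cite[Section~4.1]{HKS21}.

Increasing $B$ removes rows from $J$ and adds columns. Hence a $B$-regular point
is $B'$-regular for all $B'\ge B$. In the triangular case, a covering argument
shows that if LIKQ holds on a compact feasible set, then all points of a
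neighborhood are $B$-regular for some $B$. The set of $B$-regular points is
Borel, since (R1) and (R2) are closed conditions.

\begin{example}
Without constraints, (R3) holds whenever $\pd_1c_\sZ$ has a right inverse of norm
at most $B$. Consider training the hidden layer of a two-layer ReLU network with
logistic loss, fixed output weights of either sign, and linearly independent
inputs. Then all points are $B$-regular. The bound $B$ is polynomial in the
dimensions, the norms of the inputs and output weights, and the reciprocal of the
smallest singular value of the input matrix.
\end{example}

\subsection{Approximate Optimality Conditions}

We use the Lagrangian
$\Lagr=f+\lambda_\sE^Tc_\sE-\lambda_\sI^Tc_\sI+\lambda_\sZ^Tc_\sZ$ as a function
of $(x,m)$, where $m$ stands for $\abs z$.

\begin{definition}[Second Order Point]\label{def:sop}
A feasible point $x$ is \emph{$\eps$-kink stationary} if there are multipliers
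with $\lambda_\sI\ge0$ and $\lambda_\sI^Tc_\sI=0$ such that, at $(x,\abs{z(x)})$,
\begin{subequations}\label{eq:kink}
\begin{align}
  \norm{\pd_1\Lagr}&\le\eps,\label{eq:kink-a}\\
  [\pd_2\Lagr]_i&\ge\abs{(\lambda_\sZ)_i}-\eps &&\text{if }z_i(x)=0,\label{eq:kink-b}\\
  \bigl\lvert[\pd_2\Lagr]_i-\sigma_i(\lambda_\sZ)_i\bigr\rvert&\le\eps &&\text{if }z_i(x)\ne0.\label{eq:kink-c}
\end{align}
\end{subequations}
It is an \emph{$\eps$-second order point} if in addition
$e^T\nabla^2\Lagr\,e\ge-\eps\norm e^2$ for all $e=(dx,dm)$ with
\begin{equation}\label{eq:subspace}
  dm_i=0\ \text{ if }z_i(x)=0,\qquad
  Dc_i\,e=0\ \text{ if }i\in\sE\cup\sI\text{ and }c_i=0,\qquad
  Dc_\sZ\,e=\Sigma\,dm .
\end{equation}
\end{definition}

For $\eps=0$ these are kink stationarity and the second order necessary condition
of \cite[Section~5]{HKS21}, written for an objective that may depend on $\abs z$.
With $\mu_u=\pd_2\Lagr^T-\lambda_\sZ$ and $\mu_v=\pd_2\Lagr^T+\lambda_\sZ$, the
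conditions \eqref{eq:kink} are strong stationarity of the counterpart MPCC up to
$\eps$.

\begin{remark}\label{rem:descent}
Kink stationarity excludes descent directions. In the triangular case, let $x$ be
$\eps$-kink stationary and let $dz$ and $dm$ be the directional derivatives of
$z(\cdot)$ and $\abs{z(\cdot)}$ along $dx$. Suppose that $e=(dx,dm)$ satisfies
the linearized equality and active inequality constraints. Since $Dc_\sZ\,e=dz$,
\[
  Df\,e\ \ge\ \pd_1\Lagr\,dx+\sum_i\bigl([\pd_2\Lagr]_i\,dm_i-(\lambda_\sZ)_i\,dz_i\bigr)
  \ \ge\ -\eps\bigl(\norm{dx}+\norm{dz}_1\bigr).
\]
\end{remark}

\subsection{Local Coordinates}

Now let the problem be unconstrained, and put $F(x)=f(x,\abs{z(x)})$. Under LIKQ
the active switching variables can be used as coordinates \cite{GW16,JRS09}. We
need this fact with polynomial bounds.

Fix a $B$-regular point $\xo$, let $\alpha$ be the complement of $\beta$, and set
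\[
  \sC=\{(y,u,v)\in\R^{n-\abs\alpha}\times\R^\alpha\times\R^\alpha:0\le u\perp v\ge0\}.
\]
The $2\abs\alpha$ coordinates $u_i$ and $v_i$ are called \emph{sides}. We index
them by $l$ and write $\bar l$ for the other side of the same kink. A direction
$d$ is \emph{tangent} at $\omega\in\sC$ if $d_l=0$ for all sides with
$\omega_l=0$. In this case $\omega+td\in\sC$ for small $\abs t$.

\begin{lemma}[Local Coordinates]\label{lem:chart}
There is an absolute constant $C_0$ such that $K=B^{C_0}\ge100B$ has the
following property. Let $n,s\le B$ and let $\xo$ be $B$-regular. Then there are an
open set $U\supseteq\Ball(\xo,1/K)$, a $K$-Lipschitz map
$\omega=(y,[z_\alpha]^+,[z_\alpha]^-)\colon U\to\sC$, an open ball $D$ with center
$\oo=\omega(\xo)$ and radius at least $1/K$, and $C^3$ maps $\chi\colon D\to\R^n$
and $\psi\colon D\to\R$ with derivatives of orders $1,2,3$ bounded by $K$, such
that the following hold.
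\begin{enumerate}
\item[(i)] The map $\omega$ is a bijection from $U$ onto $D\cap\sC$ with inverse
$\chi$, and $F=\psi\circ\omega$ on $U$.
\item[(ii)] Let $x\in U$. Suppose that at $\omega(x)$ we have
$\abs{\pd_d\psi}\le\eps$ and $\pd^2_{dd}\psi\ge-\eps$ for all tangent unit vectors
$d$, and $\pd_l\psi\ge-\eps$ for all sides with
$\omega_l(x)=\omega_{\bar l}(x)=0$. Then $x$ is an $\eps$-second order point.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the variables $p=(x,z_\beta)$ and $u,v\in\R^\alpha$. Define $z$ and $m$ as
linear functions of them by $z_\alpha=u-v$, $m_\alpha=u+v$ and
$m_i=\sign(z_i^\circ)z_i$ for $i\in\beta$. Put $\Gamma(p,u,v)=c_\sZ(x,m)-z$. At
the point $(p^\circ,u^\circ,v^\circ)$ corresponding to $\xo$ we have $\Gamma=0$
and $\pd_p\Gamma=J$. Let the columns of $E$ be an orthonormal basis of $\ker J$,
which has dimension $n-\abs\alpha$, and set
\[
  \Theta(p,u,v)=\bigl(\Gamma(p,u,v),\,E^T(p-p^\circ),\,u,\,v\bigr).
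\]
By (R3), $D\Theta$ has an inverse of polynomial norm at this point. By (R2) and
the inverse function theorem, $\Theta$ is a $C^3$ diffeomorphism on a ball of
inverse polynomial radius. The image contains a ball of inverse polynomial radius
about the image of the center, and the first three derivatives of $\Theta^{-1}$
are polynomially bounded. Write $\Theta^{-1}(0,y,u,v)=(p(y,u,v),u,v)$. Let $\chi$
be the $x$-component of $p$, and let $\psi$ be the value of $f(x,m)$ at this
point.

(i) By (R1), the signs of $z_\beta(x)$ are constant on a sufficiently small ball
$U_1$ about $\xo$ of inverse polynomial radius. Put
$y(x)=E^T((x,z_\beta(x))-p^\circ)$. The switching equation and the injectivity of
$\Theta$ give $x=\chi(\omega(x))$ and $F(x)=\psi(\omega(x))$ on $U_1$. Hence
$\Phi=(y,z_\alpha)\colon U_1\to\R^n$ is bi-Lipschitz with polynomial constants.
Its image is open by invariance of domain. It contains a ball of inverse
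polynomial radius $r_1$ about $\Phi(\xo)$, because points near $\pd U_1$ are
mapped at least that far from $\Phi(\xo)$. Take $D=\Ball(\oo,r_1/2)$, shrinking
$r_1$ if necessary, and $U=U_1\cap\omega^{-1}(D)$. If $(y,u,v)\in D\cap\sC$, then
$(y,u-v)=\Phi(x)$ for some $x\in U_1$, so $\omega(x)=(y,u,v)$. This proves (i).

(ii) Let $-\lambda_\sZ$ be the gradient of $f\circ\Theta^{-1}$ with respect to its
first block of variables at $(0,\omega(x))$. Put
$\Lambda=f+\lambda_\sZ^T\Gamma=\Lagr-\lambda_\sZ^Tz$. At the point corresponding to
$x$, the chain rule gives
\[
  \nabla_p\Lambda=E\nabla_y\psi,\qquad
  \nabla_u\Lambda=\nabla_u\psi,\qquad \nabla_v\Lambda=\nabla_v\psi .
\]
On the other hand, $\pd_x\Lambda=\pd_1\Lagr$, and the derivatives of $\Lambda$
with respect to $z_i$ ($i\in\beta$), $u_i$ and $v_i$ are
\[
  \sigma_i[\pd_2\Lagr]_i-(\lambda_\sZ)_i,\qquad
  [\pd_2\Lagr]_i-(\lambda_\sZ)_i,\qquad [\pd_2\Lagr]_i+(\lambda_\sZ)_i .
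\]
This yields \eqref{eq:kink}.

Now let $e=(dx,dm)$ satisfy \eqref{eq:subspace}. Put $dp=(dx,P_\beta\Sigma\,dm)$.
For $i\in\alpha$ assign $dm_i$ to the positive side of the kink, if there is one,
and set all other components of $du$ and $dv$ to zero. Then
$\tilde e=(dp,du,dv)$ lies in $\ker D\Gamma$. The direction $d=(E^Tdp,du,dv)$ is
tangent, $dp=\pd_dp$, and $\norm d\le\norm{\tilde e}=\norm e$. Differentiating
$\psi(y,u,v)=\Lambda(p(y,u,v),u,v)$ twice gives
\[
  \pd^2_{dd}\psi=\tilde e^T\nabla^2\Lambda\,\tilde e+\nabla_y\psi^TE^T\pd^2_{dd}p
  =e^T\nabla^2\Lagr\,e ,
\]
since $E^Tp(y,u,v)$ is affine. Hence $e^T\nabla^2\Lagr\,e\ge-\eps\norm e^2$.
\end{proof}

The gradient of $F$ may take exponentially many essentially different values near
$\xo$. In contrast, the vector fields
\[
  V_d(x)=\pd_d\chi(\omega(x)),\qquad\norm d=1,
\]
are \emph{Lipschitz} across all kinks. They satisfy $\norm{V_d}\le K$ and, almost
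everywhere, $\abs{\dive V_d}\le nK^2\le K^3$. If $d$ is tangent at $\omega(x)$,
then the curve $t\mapsto\chi(\omega(x)+td)$ has coordinates $\omega(x)+td$.
Therefore, for any function $\varphi$ on $D$ such that $\varphi\circ\omega$ is
differentiable at $x$,
\begin{equation}\label{eq:chain}
  \nabla(\varphi\circ\omega)(x)^TV_d(x)=\pd_d\varphi(\omega(x))
  \qquad\text{if $d$ is tangent at $\omega(x)$.}
\end{equation}
Finally, each level set of $z_i$, $i\in\alpha$, in $U$ is a Lipschitz image of
part of a hyperplane, hence a null set. In particular, at almost every $x\in U$
exactly one side of each kink is positive.

\section{A Noisy Subgradient Method}\label{sec:method}

In this section $F\colon\R^n\to\R$ is an arbitrary Lipschitz function.

\subsection{Oracle and Iteration}

Let $\zeta$ be uniform on the unit ball and $\zeta'$ uniform on the unit sphere.
For $\rho>0$ put $F_\rho(x)=\Ex F(x+\rho\zeta)$. If $F$ is $L$-Lipschitz, then
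$\abs{F_\rho-F}\le L\rho$. By the divergence theorem,
$\nabla F_\rho(x)=(n/\rho)\Ex[F(x+\rho\zeta')\zeta']$, so $\nabla F_\rho$ is
$(nL/\rho)$-Lipschitz.

An \emph{oracle with bound $B$} returns on input $x$, using fresh randomness, a
vector $g$ with $\norm g\le B$ and $\Ex g=\nabla F_\rho(x)$. For $B\ge nL$ the
standard examples are
\[
  \text{(O1)}\quad g=\nabla F(x+\rho\zeta),\qquad\qquad
  \text{(O2)}\quad g=\frac n{2\rho}\bigl(F(x+\rho\zeta')-F(x-\rho\zeta')\bigr)\zeta' .
\]
The gradient in (O1) exists almost surely. If $F$ is an average of $L$-Lipschitz
functions, both formulas may be applied to a random summand.

\begin{definition}[Noisy Subgradient Method]\label{def:method}
Let a starting point $\xin$, a temperature $T$, a step size $h$ and a number of
steps $N$ be given. Let $\xi_{-1},\xi_0,\xi_1,\dots$ be independent standard
Gaussian vectors, and let $g_k$ be the oracle's answer at $x_k$. Set
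\[
  x_0=\xin+T\xi_{-1},\qquad x_{k+1}=x_k-hg_k+\sqrt{2Th}\,\xi_k,\qquad k=0,\dots,N-1 .
\]
For $t=kh+t'$ with $0\le t'\le h$ put $X_t=x_k-t'g_k+\sqrt{2Tt'}\,\xi_k$. The
output is $X=X_t$ for an independent time $t$ that is uniform on $[0,Nh]$.
\end{definition}

\subsection{The Flux of the Output}

For a nonnegative function $\pi\in W^{1,1}(\R^n)$ we call
\[
  \gamma_F(\pi)=\int\norm{T\nabla\pi+\pi\nabla F}\,dx
\]
its \emph{flux}. The flux is small if $\pi$ is locally nearly proportional to
$e^{-F/T}$. The next lemma adapts the argument of \cite{VW19,BCESZ22}. The
reweighting at its end is in the spirit of \cite{HoSt87}. That the oracle noise
is masked by the Gaussian noise is also exploited in \cite{DNR23}.

\begin{lemma}[Small Flux]\label{lem:flux}
Let $n\le B$, let $F$ be $B$-Lipschitz with $F(\xin)-\inf F\le B$, and let the
oracle have bound $B$. Put $t_*=Nh$ and assume
\[
  \rho=\frac T{2B},\qquad T\le\frac1{2B^2},\qquad t_*\ge1,\qquad
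  13B^7ht_*\le T,\qquad BT\log\frac{2Bt_*}T\le1 .
\]
Then $\Ex F(X)\le F(\xin)+3$. Moreover, there is a probability density
$\pi\in W^{1,1}(\R^n)$ with $\gamma_F(\pi)\le3\sqrt{5B/t_*}$ such that the density
of $X$ is at most $3\pi$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the density of $X_t$, and consider the free energy
$\sF(t)=\int(F_\rho+T\log\pi_t)\pi_t\,dx$. For $t=kh+t'$ with $0<t'\le h$, the
density $\pi_t$ is a Gaussian convolution of a sub-Gaussian law. It is smooth, it
and its derivatives have Gaussian decay, and $\log\pi_t$ and $\nabla\log\pi_t$
grow at most polynomially. This justifies the differentiations and integrations
by parts below. As $t'\downarrow0$, the densities and their second moments stay
bounded. Also $\pi_t\to\pi_{kh}$ in $L^1$, because the shift $t'g_k$ is of smaller
order than $\sqrt{t'}$. Hence $\sF$ is continuous at the grid points.

Between grid points we have $\pd_t\pi_t=\dive(\pi_tb_t)+T\Delta\pi_t$ with
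$b_t(x)=\Ex[g_k\mid X_t=x]$. Put $A_t=\nabla F_\rho+T\nabla\log\pi_t$. With all
fields evaluated at $X_t$,
\[
  \sF'(t)=-\Ex\bigl[A_t^T(b_t+T\nabla\log\pi_t)\bigr]
  \le-\tfrac12\Ex\norm{A_t}^2+\tfrac12\Ex\norm{b_t-\nabla F_\rho}^2 .
\]
The vector $b_t(X_t)-\nabla F_\rho(X_t)$ is the conditional expectation, given
$X_t$, of $e_1+e_2$, where
\[
  e_1=\Ex[g_k\mid x_k,X_t]-\Ex[g_k\mid x_k],\qquad
  e_2=\nabla F_\rho(x_k)-\nabla F_\rho(X_t).
\]
By Pinsker's inequality, $\Ex\norm{e_1}^2$ is at most $2B^2$ times the mutual
information of $g_k$ and $X_t$ given $x_k$. This information is at most the mean
Kullback--Leibler divergence of the Gaussians with means $-t'g_k$ and $0$ and
covariance $2Tt'I$, hence at most $B^2h/(4T)$. So $\Ex\norm{e_1}^2\le B^4h/(2T)$.
Next, $\nabla F_\rho$ is $(2B^3/T)$-Lipschitz and $\Ex\norm{X_t-x_k}^2\le3BTh$, so
$\Ex\norm{e_2}^2\le12B^7h/T$. It follows that
\[
  \sF'(t)\le-\tfrac12\Ex\norm{A_t}^2+13B^7h/T\le-\tfrac12\Ex\norm{A_t}^2+1/t_* .
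\]

For $t\le t_*$ we have
$\Ex\norm{X_t-\xin}^2\le2B^2t^2+2n(T^2+2Tt)\le4nB^2t_*^2$. Gaussians maximize
entropy for a given second moment, so the entropy of $\pi_t$ exceeds that of
$\pi_0$ by at most $n\log(2Bt_*/T)\le1/T$. Moreover $\abs{F_\rho-F}\le T/2$,
$\Ex F(x_0)\le F(\xin)+B\sqrt n\,T$, and $T(1+B\sqrt n)\le1$. Integration gives
\[
  \Ex F(X_t)+\frac12\int_0^t\Ex\norm{A_{t''}}^2\,dt''\le F(\xin)+3,\qquad0\le t\le t_* .
\]
This proves the first claim. It also shows that the mean of $\Ex\norm{A_t}^2$
over $[0,t_*]$ is at most $2(B+3)/t_*\le5B/t_*$. The density $\bar\pi$ of $X$ is
the mean of the $\pi_t$. Hence $\bar\pi\in W^{1,1}$, and
$\gamma_{F_\rho}(\bar\pi)\le\sqrt{5B/t_*}$ by the Cauchy--Schwarz inequality.

Finally let $\pi=W\bar\pi$, where $W$ is $e^{(F_\rho-F)/T}$ divided by a
normalizing constant. Then $1/3\le W\le3$ and
$T\nabla\pi+\pi\nabla F=W\,(T\nabla\bar\pi+\bar\pi\nabla F_\rho)$.
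\end{proof}

\section{Complexity under LIKQ}\label{sec:upper}

We first show that, among the regular points, a density of small flux is
concentrated on points that are nearly locally optimal. Then we treat
unconstrained and constrained problems.

\subsection{Densities of Small Flux}

Let the problem be unconstrained, let $n,s\le B$, and let $F(x)=f(x,\abs{z(x)})$
be $B$-Lipschitz. Given $\eps\in(0,1]$ and $K$ from Lemma~\ref{lem:chart}, we fix
\begin{equation}\label{eq:par}
  \theta=K^{-5}\eps,\qquad w=K^{-3}\theta,\qquad T=K^{-26}\theta^5,\qquad
  r=\frac T{6K\theta}.
\end{equation}
Let $\sG$ be the Borel set of all points $x$ with the following two properties.
\begin{enumerate}
\item[(a)] There is an $\eps$-second order point in $\Ball(x,\eps)$.
\item[(b)] $F(x)\le F(x')+\eps r$ whenever $\norm{x'-x}\le r$.
\end{enumerate}

The next lemma is the core of the paper. A side along which $F$ falls steeply
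carries almost no mass. Once these sides are discarded, one fixed subspace of
directions is tangent almost everywhere, and the fields $V_d$ can be used as if
$F$ were smooth.

\begin{lemma}[Local Concentration]\label{lem:local}
Let $\xo$ be $B$-regular. Let $\pi\in W^{1,1}$ be a probability density that
vanishes outside $\Ball(\xo,2w)$ and satisfies
$\gamma_F(\pi)\le\frac12K^{-21}\theta^4$. Then $\pi(\sG)\ge1-1/K$.
\end{lemma}

\begin{proof}
We use the coordinates of Lemma~\ref{lem:chart} and write $\Ex_\pi$ for the mean
under $\pi$. Let $D^\circ\subset D$ be the closed ball of radius $K^2w$ about
$\oo$. It contains $\omega(x)$ whenever $\norm{x-\xo}\le3w$. On $D^\circ$, both
$\nabla\psi$ and $\nabla^2\psi$ differ from their values at $\oo$ by at most
$\theta$. Put
\[
  \mu_l=\pd_l\psi(\oo),\qquad b=\sqrt{T\theta}=K^{-13}\theta^3,\qquad
  \delta=K^{-5}\theta b .
\]
Let $\tau$ be a Lipschitz function on $U$ with $\abs\tau\le1$, and let $d$ be a
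unit vector. Integrating $\tau V_d$ against $T\nabla\pi+\pi\nabla F$ by parts
gives
\begin{equation}\label{eq:test}
  \Ex_\pi\bigl[T\,\nabla\tau^TV_d-\tau\,\nabla F^TV_d\bigr]
  \le K\gamma_F(\pi)+K^3T\le\delta .
\end{equation}
We evaluate the integrand by \eqref{eq:chain} where $d$ is tangent. Elsewhere we
use $\abs{\nabla F^TV_d}\le K^2$.

\emph{Step 1: Steep sides carry little mass.}
Call a side $l$ \emph{steep} if $\mu_l<-2\theta$. For such a side, apply
\eqref{eq:test} with the coordinate direction $d=e_l$ and
$\tau=\min(\omega_l/\ell,1)$, where $\ell>0$. On $\{\omega_l>0\}$ the direction is
tangent, $\nabla\tau^TV_d\ge0$, and $\nabla F^TV_d=\pd_l\psi\le-\theta$. On the
open set $\{\omega_{\bar l}>0\}$ we have $\tau=0$. Thus
$\theta\,\Ex_\pi\tau\le\delta$, and $\ell\downarrow0$ gives
$\pi(\omega_l>0)\le\delta/\theta$. Let $\Omega$ be the set on which all steep
sides vanish. There are at most $2B$ sides, so
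\begin{equation}\label{eq:q}
  q:=1-\pi(\Omega)\le2B\delta/\theta\le K^{-4}b .
\end{equation}
Call a side $l$ \emph{free} if $\bar l$ is steep or $\oo_l>3Kw$. All free sides
are positive at $\pi$-almost every point of $\Omega$. Since $\pi(\Omega)>0$, no
kink has two free sides, and in particular no steep side is free. Let $\sT$ be
the subspace spanned by the $y$-directions and the free sides. Every $d\in\sT$ is
tangent at $\pi$-almost every point of $\Omega$.

\emph{Step 2: First order.}
For a unit vector $d\in\sT$, the choices $\tau=\pm1$ give
$\abs{\Ex_\pi\nabla F^TV_d}\le\delta$. On $\Omega$ the integrand differs from
$\pd_d\psi(\oo)$ by at most $\theta$. Hence
\begin{equation}\label{eq:first}
  \abs{\pd_d\psi(\oo)}\le\theta+\delta+2K^2q\le2\theta .
\end{equation}

\emph{Step 3: Second order.}
Suppose that $\pd^2_{dd}\psi(\oo)<-2\theta$ for a unit vector $d\in\sT$. Put
$G=(\pd_d\psi)\circ\omega$ and $\tau=-\max(-1,\min(G/b,1))$. On $\Omega$ we have
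$\nabla F^TV_d=G$ and $\nabla G^TV_d\le-\theta$ almost everywhere, so both terms
of the integrand in \eqref{eq:test} are nonnegative there. The first is at least
$T\theta/b=b$ where $\abs G<b$, and the second is at least $b$ where
$\abs G\ge b$. The function $\tau$ is $(K^2/b)$-Lipschitz and $T\le b$, so outside
$\Omega$ the integrand is at least $-2K^3$. This gives
$b(1-q)\le\delta+2K^3q\le b\,(K^{-5}+2/K)$, which is impossible. Therefore
\begin{equation}\label{eq:second}
  \pd^2_{dd}\psi(\oo)\ge-2\theta\qquad\text{for all unit vectors }d\in\sT .
\end{equation}

\emph{Step 4: Property (a).}
Let $\hat\omega$ have the same $y$-component as $\oo$. Set
$\hat\omega_l=\max(\oo_l,w)$ for free sides and $\hat\omega_l=0$ for all others.
Then $\hat\omega\in\sC$ and $\norm{\hat\omega-\oo}\le3Kw\sqrt{2B}\le K^2w$. The
tangent directions at $\hat\omega$ are exactly those in $\sT$. If both sides of a
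kink vanish at $\hat\omega$, then neither is steep. By \eqref{eq:first},
\eqref{eq:second} and Lemma~\ref{lem:chart}(ii), $\hat x=\chi(\hat\omega)$ is a
$3\theta$-second order point. Since $\norm{\hat x-\xo}\le\theta$, property (a)
holds on all of $\Ball(\xo,2w)$.

\emph{Step 5: Property (b).}
Put $R=Kr=T/(6\theta)$. We need two more estimates.

First let $\bar l$ be steep. Then $l$ is free, so $\abs{\pd_l\psi}\le3\theta$ on
$D^\circ$ by \eqref{eq:first}. Take $d=e_l$ and $\tau=-[1-\omega_l/R]^+$. The
integrand in \eqref{eq:test} is at least $T/R-3\theta=3\theta$ on
$\{0<\omega_l<R\}$, and it vanishes on $\{\omega_l>R\}$. It is at least $-K^2$ on
$\{\omega_{\bar l}>0\}$, which is disjoint from $\Omega$. Hence
\[
  \pi(0<\omega_l\le R)\le\frac{\delta+K^2q}{3\theta}\le K^{-5}.
\]

Second let $\mu_l>2\theta$, so that $\pd_l\psi\ge\mu_l/2$ on $D^\circ$. Take
$d=e_l$ and $\tau=-\min(\omega_l/\ell,1)$ with $\ell=K^2T/\mu_l$. Then
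\eqref{eq:test} gives $\frac12\mu_l\,\pi(\omega_l\ge\ell)\le\delta+T/\ell$, and so
\[
  \pi(\mu_l\omega_l\ge K^2T)\le\delta/\theta+2K^{-2}\le3K^{-2}.
\]

Thus, outside a set of measure at most $q+BK^{-5}+6BK^{-2}\le1/K$, a point
$x\in\Ball(\xo,2w)$ satisfies $\omega_l(x)>R$ whenever $\bar l$ is steep, and
$\mu_l\omega_l(x)<K^2T=6K^2\theta R$ whenever $\mu_l>2\theta$. Let $x$ be such a
point and let $\norm{x'-x}\le r$. Note that $r\le w$. The vector
$\Delta=\omega(x')-\omega(x)$ has norm at most $R$, and
\[
  F(x')-F(x)\ge\nabla\psi(\oo)^T\Delta-\theta R .
\]
The component of $\Delta$ in $\sT$ contributes at least $-2\theta R$ to the inner
product. Now consider a side $l$ that is not free. If it is steep, then
$\omega_{\bar l}$ is positive at both points and $\Delta_l=0$. If
$\abs{\mu_l}\le2\theta$, then $\mu_l\Delta_l\ge-2\theta R$. If $\mu_l>2\theta$,
then $\mu_l\Delta_l\ge-\mu_l\omega_l(x)\ge-6K^2\theta R$. Altogether,
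\[
  F(x')-F(x)\ge-(3+12BK^2)\,\theta R\ge-K^4\theta r\ge-\eps r. \qedhere
\]
\end{proof}

The coordinates differ from point to point, and exponentially many active sets
may occur. We avoid a union bound by averaging over the center of the
localization.

\begin{lemma}[Global Concentration]\label{lem:global}
Let $\pi\in W^{1,1}$ be a probability density with
$\gamma_F(\pi)\le K^{-22}\theta^4$. Then the $B$-regular points outside $\sG$ have
$\pi$-measure at most $5/K$.
\end{lemma}

\begin{proof}
Let $\eta$ be the probability density proportional to $[w-\norm x]^+$. Then
$\int\norm{\nabla\eta}\,dx=(n+1)/w$. For $a\in\R^n$ put
$\pi_a=\pi\,\eta(\cdot-a)$ and $M_a=\int\pi_a\,dx$. We have $\int\pi_a\,da=\pi$,
and by the product rule
\[
  \int\gamma_F(\pi_a)\,da\le\gamma_F(\pi)+T(n+1)/w\le2K^{-22}\theta^4 .
\]
Hence the centers $a$ with $\gamma_F(\pi_a)>\frac12K^{-21}\theta^4M_a$ carry total
mass $\int M_a\,da\le4/K$. Let $a$ be any other center with $M_a>0$. If
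$\Ball(a,w)$ contains no $B$-regular point, then $\pi_a$ gives no mass to such
points. If it contains one, Lemma~\ref{lem:local} applies to $\pi_a/M_a$ and shows
that $\pi_a$ gives mass at most $M_a/K$ to the complement of $\sG$. Integration
over $a$ proves the claim.
\end{proof}

\subsection{Unconstrained Problems}

\begin{theorem}[Complexity for Abs-Normal Functions]\label{th:main}
There is an absolute constant $C$ with the following property. For $B\ge2$ and
$\eps\in(0,1]$ there are parameters $T,\rho,h,N$ and a radius $r$, depending only
on $B$ and $\eps$, with
\[
  N\le B^C\eps^{-21},\qquad B^{-C}\eps^4\le r\le\eps,
\]
such that the following holds. Let $F(x)=f(x,\abs{z(x)})$ be $B$-Lipschitz with
$n,s\le B$ and $F(\xin)-\inf F\le B$, and let the oracle have bound $B$. Then the
output satisfies $\Ex F(X)\le F(\xin)+3$. With probability at least $1-1/(2B)$,
either $X$ is not $B$-regular or both of the following hold.
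\begin{enumerate}
\item[(a)] There is an $\eps$-second order point in $\Ball(X,\eps)$.
\item[(b)] $F(X)\le F(x)+\eps r$ whenever $\norm{x-X}\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{eq:par} and put
\[
  \rho=T/(2B),\qquad t_*=K^{45}\theta^{-8},\qquad
  N=\lceil13B^7t_*^2/T\rceil,\qquad h=t_*/N .
\]
The bounds on $N$ and $r$ follow. Since $2Bt_*/T\le T^{-3}$, we have
$BT\log(2Bt_*/T)\le3B\sqrt T\le1$. So Lemma~\ref{lem:flux} applies. It provides a
density $\pi$ with $\gamma_F(\pi)\le\sqrt{45B/t_*}\le K^{-22}\theta^4$. By
Lemma~\ref{lem:global}, the probability that $X$ is $B$-regular and lies outside
$\sG$ is at most $15/K\le1/(2B)$.
\end{proof}

\begin{remark}
By Markov's inequality, the first alternative has probability at most $1/(2B)$ if
all points with $F\le\inf F+2B(B+3)$ are $B$-regular. The failure probability can
be reduced at polynomial cost by increasing $B$. If the problem has the strict
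saddle property that every $\eps$-second order point lies within $\eps'$ of a
local minimizer, then (a) places $X$ within $\eps+\eps'$ of a local minimizer.
\end{remark}

\subsection{General Abs-Normal NLPs and MPCCs}

For \eqref{eq:nlp} we apply the method to the penalty function
\[
  F(x)=f(x,\abs{z(x)})+\kappa\,\mathcal P(x),\qquad
  \mathcal P(x)=\norm{c_\sE(x,\abs{z(x)})}_1+\norm{[c_\sI(x,\abs{z(x)})]^-}_1 .
\]
As in the slack reformulation of \cite{HS20,HKS21}, each constraint becomes a kink
and LIKQ is preserved.

\begin{theorem}[Complexity for Abs-Normal NLPs]\label{th:nlp}
There is an absolute constant $C$ with the following property. For $B\ge2$ and
$\eps\in(0,1]$ there are parameters $\kappa,T,\rho,h,N$, depending only on $B$ and
$\eps$, with $\kappa\le B^C$ and $N\le B^C\eps^{-21}$, such that the following
holds. Assume that
\begin{enumerate}
\item[(i)] $n,s,\abs\sE,\abs\sI\le B$, and the functions $f(x,\abs{z(x)})$ and
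$c_i(x,\abs{z(x)})$, $i\in\sE\cup\sI$, are $B$-Lipschitz on $\R^n$;
\item[(ii)] $\xin$ is feasible, and its objective value exceeds
$\inf_{x\in\R^n}f(x,\abs{z(x)})$ by at most $B$;
\item[(iii)] every $x$ with $\mathcal P(x)\le1/B$ is $B$-regular.
\end{enumerate}
Run the method on $F$ with oracle \textup{(O1)} or \textup{(O2)}. Then, with
probability at least $1-1/B$, the ball $\Ball(X,\eps)$ contains a feasible
$\eps$-second order point of \eqref{eq:nlp}.
\end{theorem}

\begin{proof}
Introduce new switching variables $z'_i=c_i(x,\abs z)$ for $i\in\sE\cup\sI$. Then
$F$ has the abs-normal form
\[
  F=f(x,\abs z)+\kappa\sum_{i\in\sE}\abs{z'_i}
  +\frac\kappa2\sum_{i\in\sI}\bigl(\abs{z'_i}-c_i(x,\abs z)\bigr).
\]
The number $\kappa\ge2B^2(B+3)$ will be chosen polynomial. We claim that a
$B$-regular point of \eqref{eq:nlp} is $B'$-regular for this form, with a
polynomial $B'\ge B$. Conditions (R1) and (R2) are clear. In the matrix of (R3),
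each row $i\in\sI\setminus\sA$ has its own column, the negative unit vector
belonging to $z'_i$. The remaining rows contain $J$ as a submatrix. This gives a
right inverse of polynomial norm. After enlarging $B'$, it also bounds the
dimensions, the Lipschitz constant of $F$ and the oracle.

Apply Theorem~\ref{th:main} with $B'$ and $\eps'=B^{-C'}\eps$, where $C'$ is a
sufficiently large absolute constant. By (ii) we have
$\kappa\,\Ex\mathcal P(X)\le B+3$, so $\mathcal P(X)>1/B$ has probability at most
$1/(2B)$. Hence, with probability at least $1-1/B$, the output $X$ is $B$-regular
and lies within $\eps'$ of an $\eps'$-second order point $\hat x$ of $F$.

Let $\lambda_\sZ$ and $\lambda'$ be the multipliers of the old and new switching
equations at $\hat x$. Put $\lambda_i=\lambda'_i$ for $i\in\sE$ and
$\lambda_i=\kappa/2-\lambda'_i$ for $i\in\sI$. The Lagrangian of $F$ then equals
the Lagrangian $\Lagr$ of \eqref{eq:nlp} plus a linear function of $\abs{z'}$.
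Thus $\Lagr$ satisfies \eqref{eq:kink} with tolerance $\eps'$. The conditions for
the new switching variables imply
\begin{align*}
  \abs{\lambda_i}&\ge\kappa-\eps'&&\text{if constraint $i$ is violated at $\hat x$},\\
  \lambda_i&\ge-\eps'&&\text{if $i\in\sI$ and $c_i=0$ at $\hat x$},\\
  \abs{\lambda_i}&\le\eps'&&\text{if $i\in\sI$ and $c_i>0$ at $\hat x$}.
\end{align*}

Let $\sA$ and $\beta$ be the index sets of (R3) at $X$. Since $\eps'$ is small,
the inequalities outside $\sA$ hold strictly at $\hat x$, and $z_\beta$ has the
same signs at both points. Also, the matrix $J$ formed with these index sets at
$\hat x$ has a right inverse of norm at most $2B$. Conditions \eqref{eq:kink-a}
and \eqref{eq:kink-c} for $i\in\beta$ show that
$(\lambda_\sE^T,-\lambda_\sA^T,\lambda_\sZ^T)J$ is bounded by a polynomial that
does not depend on $\kappa$. The same therefore holds for $\lambda_\sE$ and
$\lambda_\sA$. Choose $\kappa$ larger than this bound plus one. Then no
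constraint is violated at $\hat x$.

Finally, replace by zero those $\lambda_i$, $i\in\sI$, that are negative or belong
to inactive constraints. This changes $\nabla\Lagr$ and $\nabla^2\Lagr$ by at most
$B^2\eps'$. A direction $e$ satisfying \eqref{eq:subspace} for \eqref{eq:nlp}
extends to one for $F$ by the components $Dc_i\,e$, $i\in\sE\cup\sI$, which
increases its norm by at most a polynomial factor. Hence $\hat x$ is an
$\eps$-second order point if $C'$ is large enough.
\end{proof}

\begin{remark}[MPCCs]\label{rem:mpcc}
Complementarity constraints $0\le G(x)\perp H(x)\ge0$ have the abs-normal form
$z=G-H$, $G+H-\abs z=0$. They contribute $2\norm{\min(G,H)}_1$ to $\mathcal P$. A
pair with $i\notin\beta$ contributes the rows $DG_i\pm DH_i$ to $J$. For
$i\in\beta$, elimination of the column of $z_i$ leaves twice the gradient of the
smaller function. So (R3) is a quantitative MPCC-LICQ. The multipliers of $G$ and
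$H$ are $-\lambda_\sE\mp\lambda_\sZ$. With them, \eqref{eq:kink} is strong
stationarity up to $\eps$, and \eqref{eq:subspace} describes the null space of
the active gradients. Thus Theorem~\ref{th:nlp} covers every MPCC whose
abs-normal form satisfies (i)--(iii).
\end{remark}

\section{Complexity without LIKQ}\label{sec:lower}

We give two lower bounds. The first holds for all algorithms. The second concerns
the method of Definition~\ref{def:method} and needs only the smallest possible
violation of LIKQ.

\subsection{Problems Satisfying IDKQ}

Following an idea of \cite{KS22}, we hide all descent directions in a cone of
small volume. For $\sigma\in\{-1,1\}^n$ put $H_\sigma(x)=[\min_i\sigma_ix_i]^+$,
and consider
\begin{equation}\label{eq:hard}
  \min_{x,t}\ t\quad\text{s.t.}\quad t+2H_\sigma(x)\pm x_i\ge0\quad(i=1,\dots,n),
  \qquad t+1\ge0 .
\end{equation}
The reduced objective is $F_\sigma(x)=\max\{\norm x_\infty-2H_\sigma(x),-1\}$. A
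\emph{query} returns the value and a Clarke subgradient of $H_\sigma$, the latter
being $0$ wherever $H_\sigma=0$. Thus a query determines the values of all problem
functions, and the gradients of those that are differentiable at the point.

\begin{theorem}[IDKQ Is Not Sufficient]\label{th:idkq}
Problem \eqref{eq:hard} has an abs-normal form with $n$ switching variables and
affine data of norm polynomial in $n$. IDKQ holds at every feasible point,
uniformly in the sense that $\norm{(\pd_xc_\sZ)^{-1}}\le n$ and one unit vector
$d$ gives $J_\alpha d=0$ and $J_\sA d=(1,\dots,1)^T$.

For every randomized algorithm with $N$ queries there is a $\sigma$ such that,
with probability at least $1-(N+1)2^{-n}$, the $x$-component $X$ of the output has
the following properties.
\begin{enumerate}
\item[(a)] For $\eps\le n^{-3/2}/4$, no $\eps$-kink stationary point $(x,t)$ has
$\norm{x-X}<1/3$.
\item[(b)] $\min\{F_\sigma(x):\norm{x-X}\le r\}\le F_\sigma(X)-r/\sqrt n$ for all
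$r\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a_1=\sigma_1x_1$ and, for $i<n$,
\[
  z_i=a_i-\sigma_{i+1}x_{i+1},\qquad
  a_{i+1}=\tfrac12(a_i+\sigma_{i+1}x_{i+1}-\abs{z_i}).
\]
Put also $z_n=a_n$. Then $a_i=\min_{j\le i}\sigma_jx_j$ and
$H_\sigma=(a_n+\abs{z_n})/2$. Eliminating the $a_i$ gives the abs-normal form. If
the moduli are set to zero, the equations are solved by $a_n=z_n$,
$a_i=a_{i+1}+z_i/2$ and $\sigma_{i+1}x_{i+1}=a_{i+1}-z_i/2$. So the entries of
$(\pd_xc_\sZ)^{-1}$ are bounded by one. For $d$ take the direction of $t$.

If $H_\sigma(x)=0$ and $x\ne0$, then $F_\sigma=\norm\cdot_\infty$ on the segment
from $x$ to $0$. It decreases along this segment at rate at least $1/\sqrt n$. If
$H_\sigma(x)>0$ or $x=0$, then $F_\sigma$ decreases along $\sigma$ at rate
$1/\sqrt n$ until it reaches $-1$. Hence (b) holds whenever $H_\sigma(X)=0$.

At a feasible point $(x,t)$ with $F_\sigma(x)>-1$, these unit directions, combined
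with $dt=-1/\sqrt n$, satisfy the linearized active constraints. Each $z_i$ is
$2$-Lipschitz. By Remark~\ref{rem:descent}, $\eps$-kink stationarity would require
$1/\sqrt n\le\eps(\sqrt2+2n)$, which fails for $\eps\le n^{-3/2}/4$. If
$H_\sigma(X)=0$, then $F_\sigma(X)\ge0$. Since $F_\sigma$ is $3$-Lipschitz, (a)
follows.

It remains to bound the probability of $H_\sigma(X)>0$. Fix the algorithm's
random choices and answer all queries by zero. This produces $N$ query points and
one output, each lying in at most one open orthant. For every $\sigma$ that labels
none of these orthants, the true run coincides with this one and
$H_\sigma(X)=0$. Averaging over $\sigma$ proves the claim.
\end{proof}

\subsection{A Single Surplus Kink}

For $x=(a,y)\in\R\times\R^{n-1}$ let
\begin{equation}\label{eq:trap}
  F=\max\{f_1,f_2\},\qquad f_1=3\norm y_1+\abs{a+1}-1-a-\abs a,\qquad f_2=2a .
\end{equation}
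As switching variables we take $y_1,\dots,y_{n-1}$, $a$, $a+1$ and $f_1-f_2$. The
last one vanishes exactly where $a=\norm y_1$, and for $a>0$ its derivative with
respect to $a$ is $-3$. Hence LIKQ holds everywhere except at the origin, where
$n+1$ active gradients have rank $n$. The epigraph formulation with the two
constraints $t\ge f_1$ and $t\ge f_2$ satisfies IDKQ everywhere.

For $a\le0$ we have $F=3\norm y_1+\abs{a+1}-1$. For $a\ge0$ the function
$F=\max\{3\norm y_1-a,2a\}$ is positively homogeneous, and
$F\ge\frac13f_1+\frac23f_2\ge\norm x$. So every point other than the minimizer
$(-1,0)$ has a unit direction with derivative at most $-1$. From any point with
$a\ge0$, the function decreases at rate at least one along the path through the
origin to the minimizer. The noise, however, keeps $\norm y_1$ of order $nT$, and
at such $y$ there is a barrier at $a=0$.

\begin{theorem}[One Surplus Kink Traps the Method]\label{th:trap}
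Let $n\ge3000$, $T\le1/n$, $h\le T/100$ and $\rho\le T$. Run the method on
\eqref{eq:trap} with oracle \textup{(O1)} and $\xin=(1,0)$. With probability at
least $1-3(N+1)e^{-(n-1)/250}$, all iterates $x_0,\dots,x_N$ have $a>0$. In
particular, they stay at distance greater than one from the only point without a
descent direction.
\end{theorem}

The parameters of Theorem~\ref{th:main} satisfy these conditions whenever
$B\ge n$.

\begin{proof}
Write $x_k=(a_k,y_k)$, and put $A=(n-1)T/50$ and $p=\lfloor T/(100h)\rfloor$. Then
$T/200\le ph\le T/100$. All components of $g_k$ are bounded by $3$. For $k\ge p$
we can therefore write
\[
  y_k=y_{k-p}+\varsigma\xi+e,\qquad\varsigma\ge T/10,\qquad\norm e_\infty\le0.03\,T,
\]
where $\xi$ is standard Gaussian and independent of $y_{k-p}$. For $k<p$ the same
holds with $0$ in place of $y_{k-p}$, owing to the initial noise. For fixed $y$,
the function $\xi\mapsto\norm{y+\varsigma\xi}_1$ has mean at least
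$0.79\,\varsigma(n-1)$ and Lipschitz constant $\varsigma\sqrt{n-1}$. By Gaussian
concentration it is below $0.7\,\varsigma(n-1)$ with probability at most
$e^{-(n-1)/250}$. Hence
\begin{equation}\label{eq:repulsion}
  \Pr(\norm{y_k}_1<2A)\le e^{-(n-1)/250}\qquad\text{for every }k .
\end{equation}

Let $\nu$ be the first index with $a_k<A/4$ or $\norm{y_k}_1<2A$, and put
$W_k=e^{-a_k/T}$. Let $k<\nu$. Suppose first that $a_k\le A$. Since $\rho<A/4$ and
$\sqrt n\,\rho<A$, the query point satisfies $0<a<\norm y_1$. There
$F=3\norm y_1-a$, so $a_{k+1}$ equals $a_k+h$ plus a centered Gaussian of variance
$2Th$. The conditional mean of $W_{k+1}$ is then exactly $W_k$. If instead
$a_k>A$, the conditional mean is at most $e^{(3h-A)/T}\le2e^{-A/T}$. Also
$\Ex W_0=e^{1/2-1/T}\le2e^{-A/T}$. It follows that
$\Ex W_{\min(N,\nu)}\le2(N+1)e^{-A/T}$, and Markov's inequality gives
\[
  \Pr(\nu\le N,\ a_\nu<A/4)\le2(N+1)e^{-3(n-1)/200}.
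\]
Together with \eqref{eq:repulsion}, this shows that $\nu>N$ with the stated
probability.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}

The two kink qualifications of \cite{HKS21} differ exponentially in black-box
complexity. Under uniform LIKQ and the stated smoothness and boundedness
assumptions, approximate strong stationarity and the second order condition can
be reached with polynomially many queries. Neither the abs-normal form nor the
complementarity pairs have to be known. Under IDKQ this is impossible, and for
the noisy subgradient method a single dependent kink can already be too much.

Our bound is not a practical one, and the best exponent of $\eps$ remains open.
Moreover, although LIKQ is generic, the constant $B$ can be exponentially large
for a given family of problems. It would be interesting to know whether another
black-box method remains polynomial when the number of dependent kinks is
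bounded, and whether M-stationary points can be approximated with polynomially
many queries under IDKQ.

\end{document}
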